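\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\F}{\mathbb F}
\newcommand{\Net}{\mathcal N}
\begin{document}
\title{Uplink--Downlink Duality Fails in Non-Reciprocal Deterministic and Gaussian Multi-Way Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether a network of users who exchange private messages through one relay keeps its capacity region when the uplink and downlink gains are exchanged and all messages are reversed. The single sided genie bound has this symmetry, and so does the region achieved by linear codes. We show that the capacity region need not, even when all nodes may code nonlinearly and adaptively. In an explicit binary deterministic network with 126 users and fixed background traffic, the largest common rate of the remaining 63 sessions is exactly $1/9$, and it is exactly $1/7$ after the exchange. With $L$ such sessions the ratio can reach $L^{1-o(1)}$, over any fixed prime field. The symmetry also fails for the generalized degrees of freedom of a single-antenna Gaussian network with 504 users. The same examples show that the binary model can both underestimate and overestimate the Gaussian capacity by unboundedly many bits, and that a relay which only reorders or adds its levels can be suboptimal whatever the users do.
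\end{abstract}

\section{Introduction}
A relay that serves several users has two channels to work with: an uplink on which signals add, and a downlink on which one signal is broadcast. The deterministic model of Avestimehr, Diggavi and Tse \cite{ADT} describes the two by matrices that are transposes of each other.

Zewail, Mohasseb, Nafie and El Gamal \cite{Z} studied this network with non-reciprocal gains, so that a user may be strong in one direction and weak in the other. The inequalities of their region come in pairs. Each uplink inequality turns into a downlink inequality when the two sets of gains are exchanged and every message is reversed, and the same holds for the region they conjecture for any number of users. We ask whether this \emph{duality} is a property of the capacity region itself. It could hold even where their inequalities are not tight, and it would then let any result about one direction be transferred to the other.

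\subsection{Related Work}
In \cite{AKSH}, the authors found the capacity of the deterministic multi-pair network, using a relay that only reorders the levels it receives. The single sided genie bound and detours through other users were introduced in \cite{Mok}. In \cite{CS}, the three-user deterministic region was found and carried over to the Gaussian network within a constant gap. Non-reciprocal gains and relay messages were treated in \cite{Z3,Z}. All these deterministic schemes are linear.

In \cite{RPV}, the authors proved that a linear deterministic network and its reverse have the same rate region under linear codes. For wired networks, nonlinear solutions need not be reversible \cite{DZ,Riis}. Those examples concern exact solvability over finite alphabets, whereas we consider capacity with vanishing error.

In \cite{ADT,AK}, the deterministic model was shown not to approximate every Gaussian network, because it discards information about the gains, such as their phases. The network studied here has one scalar uplink and one scalar downlink, and our Gaussian gains can be exact powers of two.

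In \cite{LS}, Lubetzky and Stav showed that an index code \cite{BBJK} which is linear over one field can greatly outperform all linear codes over another. Their argument builds on Haemers' rank bound \cite{Hae} and on the graphs of \cite{FW,Alon}, and we borrow this use of two fields. The relation between index coding and additive interference channels was developed in \cite{Jafar}. The $E_7$ graph that we use, with its binary and real representations, comes from work on zero-error capacity \cite{Peeters,Leung}. Our Gaussian bound uses the entropic Ruzsa triangle inequality \cite{Ruzsa,Tao}; sumset inequalities were applied to degrees of freedom earlier in \cite{EO}.

\subsection{Considered Scenarios and Contributions}
We consider two classes of users, one stronger on the uplink and the other stronger on the downlink. We show that duality can fail in the deterministic model over every prime field, and also in the Gaussian model. The examples also separate the two models in both directions, which limits the passage to Gaussian channels suggested at the end of \cite{Z}.

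The main difficulty is the converse. The users may code over any alphabet, react to what they hear and relay for each other, so a rank bound for linear codes does not apply directly. We fill the levels shared by all users with background messages. These supply side information to one class, and leave no room for useful feedback to the other. We then show that the rank bound holds for arbitrary codes.

\subsection{Outline}
Section \ref{model} gives the model and Section \ref{main} the results. The coding schemes are in Section \ref{ach} and the upper bounds in Section \ref{ub}. Section \ref{ex} applies them to three examples, which proves the theorems. Section \ref{towards} shows how much of the symmetry survives, and Section \ref{concl} concludes.

\section{System Model}\label{model}
There are $K$ users and a relay, node $0$, all full duplex. User $k$ has integer uplink and downlink gains $n_k$ and $m_k$. Node $i$ has an independent uniform message of rate $R_{ij}$ for node $j$. In each of $N$ slots, a node sends any function of its own messages and its earlier observations. The average probability of error must tend to zero.

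In the \emph{deterministic model} over a prime field $\F_p$, user $k$ sends a vector $x_k\in\F_p^{n_k}$. The relay receives the sum of these vectors, padded with zeros to a common length. It sends a vector $x_0$, of which user $k$ receives the first $m_k$ coordinates. Coordinates are called levels, and rates are measured in $p$-ary symbols per slot. The capacity region is $\mathcal C_p(n,m)$. The model of \cite{Z} is the case $p=2$.

In the \emph{Gaussian model} with parameter $s$, the relay and user $k$ receive
\[
y=\sum_k2^{sn_k}x_k+\xi_0,\qquad z_k=2^{sm_k}x_0+\xi_k .
\]
The noises are independent standard Gaussians, and every transmitted block has power at most one. The generalized degrees of freedom region $\mathcal D(n,m)$ consists of the limits of $R^{(s)}/s$ along sequences $s\to\infty$, where $R^{(s)}$ is achievable in bits.

For integer $s$, the binary counterpart of this Gaussian network has region $\mathcal C_2(sn,sm)$. This equals $s\,\mathcal C_2(n,m)$: the scaled network consists of $s$ parallel copies of the original, and each of its slots can be simulated in $s$ slots of the original. So an approximation to within $o(s)$ bits would imply $\mathcal D=\mathcal C_2$.

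Let $R^{\mathsf T}_{ij}=R_{ji}$. Duality is the statement
\begin{equation}\label{dual}
R\in\mathcal C_p(n,m)\iff R^{\mathsf T}\in\mathcal C_p(m,n),
\end{equation}
or the same statement for $\mathcal D$.

We call the relay \emph{linear} if its output in each slot is a fixed $\F_p$-linear function of its earlier observations. This places no restriction on the users. The relay of the Simple Ordering Scheme of \cite{Z} is linear, with or without detours.

\section{Main Result}\label{main}
Let $G$ be a simple graph on $\{1,\dots,L\}$. Let $\Gamma(j)$ be the set of neighbors of $j$, let $S(j)$ be the set of its non-neighbors other than itself, and put $b=\sum_j|S(j)|$. For integers $\alpha,\beta\ge1$, the network $\Net(G;\alpha,\beta)$ has $2L$ users with the following gains:
\[
\begin{array}{c|cc}
 &\text{uplink}&\text{downlink}\\ \hline
u_1,\dots,u_L& b+\alpha& b\\
v_1,\dots,v_L& b& b+\beta
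\end{array}
\]
There are two kinds of messages.
\begin{itemize}
\item For each $j$, a \emph{session} message $M_j$ of rate $\rho$ goes from $u_j$ to $v_j$.
\item For each $j$ and $i\in S(j)$, a \emph{background} message $V_{ji}$ of rate $1$ goes from $v_j$ to $u_i$.
\end{itemize}
All other rates, including those of the relay messages, are zero. Let $c_p(\alpha,\beta)$ and $d(\alpha,\beta)$ be the largest $\rho$ for which this tuple lies in $\mathcal C_p$ and in $\mathcal D$, respectively. Let $c_p^{\rm lin}(\alpha,\beta)$ be the largest $\rho$ when the relay is linear.

The relation $i\in S(j)$ is symmetric. Hence exchanging the gains and reversing the messages turns $\Net(G;\alpha,\beta)$ into $\Net(G;\beta,\alpha)$, with the names $u_j$ and $v_j$ interchanged. Duality would therefore make $c_p$ and $d$ symmetric functions.

\begin{thm}\label{t1}
There is an explicit graph with $L=63$ and $b=2016$ for which
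\[
c_2(1,L)=\frac19,\qquad c_2(L,1)=\frac17 .
\]
Moreover, $c_2^{\rm lin}(L,1)=1/9$ and $d(1,L)=d(L,1)=1/7$.
\end{thm}

\begin{thm}\label{t2}
There is an explicit graph with $L=252$ for which
\[
d(1,L)\le\frac{14}{99}<\frac17=d(L,1).
\]
Moreover, $c_2(1,L)=c_2(L,1)=1/7$.
\end{thm}

\begin{thm}\label{t3}
For every prime $p$ and every $\varepsilon>0$, there are graphs with arbitrarily large $L$ for which
\[
c_p(1,L),\ c_p^{\rm lin}(L,1)\le L^{-1+\varepsilon},\qquad
c_p(L,1),\ d(1,L)\ge L^{-\varepsilon}.
\]
\end{thm}

Thus $\mathcal D\not\subseteq\mathcal C_2$ for the network $\Net(G;1,L)$ of Theorem \ref{t1}, and $\mathcal C_2\not\subseteq\mathcal D$ for that of Theorem \ref{t2}. The exponents in Theorem \ref{t3} are best possible within this family, since Lemmas \ref{la} and \ref{lc} below place all four quantities between $1/L$ and $1$.

\section{Achievability}\label{ach}
Call an $L\times L$ matrix $A$ a \emph{coding matrix} for $G$ if $A_{jj}\ne0$ for all $j$ and $A_{ji}=0$ for $i\in\Gamma(j)$. As in index coding \cite{BBJK}, a user who knows $(AM)_j$ and the messages $M_i$, $i\in S(j)$, can solve for $M_j$. If $A$ has rank at most $r$, we write $A=A'A''$, where $A''$ has $r$ rows.

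\subsection{Combining on the Uplink}
Suppose that $A$ is a matrix over the field $\F_p$ of the channel. We use $r$ slots. Each session message is one symbol, and each background message is $r$ symbols.

Assign one of the first $b$ levels to each pair $(j,i)$ with $i\in S(j)$. On that level $v_j$ sends $V_{ji}$, and $u_i$ sends $M_i$ followed by zeros. On level $b+1$, user $u_i$ sends $M_i$ times the $i$th column of $A''$. The relay forwards these $b+1$ levels unchanged.

User $u_i$ hears the first $b$ levels and subtracts $M_i$ to obtain its background messages. User $v_j$ subtracts its own messages and so learns $M_i$ for all $i\in S(j)$. It also hears $A''M$, from which it computes $(AM)_j$ and then $M_j$. This gives $\rho=1/r$.

The same scheme with $r=1$ serves any independent set of $G$ at rate one, while the other sessions are silent. The active users send their symbols uncoded on level $b+1$, and each of their receivers knows all the summands but one.

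\subsection{Combining at the Relay}
Suppose that $\alpha=L$, and let $A$ be a matrix over \emph{any} finite field $F$. Take $M_i\in F^k$, where $k$ is the largest integer with $|F|^{kr}\le p^N$. The background messages use the first $b$ uplink levels and $M_i$ uses level $b+i$, so the relay decodes everything.

In the next block, the relay labels each $M_i$ by a vector in $\F_p^N$ and sends the sum of this label and $V_{ji}$ on level $(j,i)$. On level $b+1$ it sends a label of $A''M\in F^{kr}$. Decoding is as before, and the session rate tends to $1/r$.

This scheme also works in the Gaussian model. An ordinary multiple access code delivers all the messages to the relay. A superposition code then provides $sb-O(1)$ bits per slot to all users, and a further $s-O(1)$ bits per slot to the users $v_j$.

\begin{lemm}\label{la}
Let $A$ be a coding matrix for $G$ of rank at most $r$.
\begin{enumerate}
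\item[(a)] If $A$ is over $\F_p$, then $c_p^{\rm lin}(\alpha,\beta)\ge1/r$.
\item[(b)] If $A$ is over any finite field, then $d(L,1)\ge1/r$ and $c_p(L,1)\ge1/r$ for every $p$.
\item[(c)] If $A$ is an integer matrix, with rank taken over $\mathbb Q$, then $d(\alpha,\beta)\ge1/r$ and $c_p(L,1)\ge1/r$ for every $p$.
\end{enumerate}
\end{lemm}
\begin{proof}
Parts (a) and (b) are the two schemes above. For (c), see Appendix A.
\end{proof}

\section{The Upper Bound Based on Saturated Levels}\label{ub}
Fix a sequence of codes for $\Net(G;\alpha,\beta)$ whose rates tend to the prescribed tuple and whose error probabilities tend to zero. In the Gaussian model, $s\to\infty$ along the sequence. Any other messages, and any private randomness, can be fixed to values that do not increase the error probability.

From now on, entropies are divided by $N\log p$ in the deterministic model and by $Ns$ in the Gaussian model. Let $M$ and $V$ denote all the session messages and all the background messages. Then $H(M_j)=\rho+o(1)$ and $H(V)=b+o(1)$. Let $Z$ denote everything received by $u_1,\dots,u_L$. For a set $J$ of sessions, $M_J$ is the tuple $(M_i)_{i\in J}$.

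The first bound is an instance of the single sided genie argument \cite{Mok,Z}.

\begin{lemm}\label{lc}
In both models, every clique $Q$ of $G$ satisfies $|Q|\rho\le\min(\alpha,\beta)$.
\end{lemm}
\begin{proof}
See Appendix B.
\end{proof}

The next lemma distinguishes the two directions. It says that each session can be decoded from a sum of nearly independent signals, and that this remains true when any of the interfering signals are removed.

\begin{lemm}\label{lr}
Assume one of the following:
\begin{enumerate}
\item[(A)] $\alpha=1$, in either model;
\item[(B)] $\beta=1$, the model is deterministic, and the relay is linear.
\end{enumerate}
Then $I(M;Z)=o(1)$. Furthermore, there are variables $X_1,\dots,X_L$, with $X_i$ a function of $(M_i,Z)$, such that
\begin{align}
H\Big(\sum_ik_iX_i\Big)&\le1+o(1)&&\text{for all fixed integers }k_i,\label{size}\\
H(M_j\mid Z,\,X_j+X_J)&=o(1)&&\text{for all }j\text{ and all }J\subseteq\Gamma(j).\label{dec}
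\end{align}
Here $X_J$ is the sum $\sum_{i\in J}X_i$. The $X_i$ take values in $\F_p^N$ in the deterministic model and in $\mathbb Z^N$ in the Gaussian model.
\end{lemm}
\begin{proof}
See Appendix C.
\end{proof}

Since the messages are independent, $I(M;Z)=o(1)$ implies, for every set $J$,
\begin{equation}\label{ind}
H(M_J\mid Z)=|J|\rho+o(1),\qquad I(M_J;M_{J^c}\mid Z)=o(1).
\end{equation}

Call an $L\times L$ matrix $B$ a \emph{test matrix} for $G$ if its entries are $0$ or $1$, $B_{jj}=1$ for all $j$, and $B_{ji}=0$ for $i\in S(j)$.

\begin{lemm}\label{lb}
If $G$ has a test matrix of rank at most $r$ over $\F_p$, then $c_p(1,\beta)\le r/L$ and $c_p^{\rm lin}(\alpha,1)\le r/L$ for all $\alpha,\beta$.
\end{lemm}
\begin{proof}
Each entry $(BX)_j$ has the form $X_j+X_J$ with $J\subseteq\Gamma(j)$. By \eqref{dec}, $H(M\mid Z,BX)=o(1)$. The vector $BX$ is determined by at most $r$ of its entries. So \eqref{ind} and \eqref{size} give
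\[
L\rho=H(M\mid Z)+o(1)\le H(BX)+o(1)\le r+o(1).\qedhere
\]
\end{proof}

\section{Examples}\label{ex}
The first two examples use the root system $E_7$. Let $\Phi\subset\mathbb R^8$ consist of the 28 vectors $e_a-e_{a'}$ with $a<a'$, and the 35 vectors that have four entries $\frac12$ and four entries $-\frac12$, the first entry being positive. This is one root from each opposite pair. Let $E$ be the $63\times63$ Gram matrix of $\Phi$. We need the following known facts (see \cite{Peeters,Leung}).
\begin{enumerate}
\item The diagonal entries of $E$ are $2$. Every row has 32 entries $\pm1$ and 30 zeros. The real rank of $E$ is at most 7, since all roots have coordinate sum zero.
\item The binary matrix $E^*$ with entries $1+E_{xy}\bmod2$ has rank at most 7. To see this, associate with a root the set $\{a,a'\}$ in the first case, and the set of its positive positions in the second. Then $E_{xy}$ has the parity of the intersection of the two sets. The even subsets of eight points form a binary space of dimension 7, in which the full set is orthogonal to everything. So $E$ has rank at most 6 modulo 2.
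\item The seven roots $e_1-e_a$ are pairwise non-orthogonal. The seven nonconstant rows of the Sylvester--Hadamard matrix of order 8, divided by two, are pairwise orthogonal roots.
\item The Weyl group acts transitively on the roots and preserves inner products.
\end{enumerate}

\subsection{Example 1: Proof of Theorem \ref{t1}}
Let $G$ have vertex set $\Phi$, and join two roots when they are orthogonal. Then $b=63\cdot32=2016$.

The matrix $E$ is an integer coding matrix of rank at most 7, and $G$ has a clique of size 7. Lemmas \ref{la}(c) and \ref{lc} give $c_2(L,1)=d(1,L)=d(L,1)=1/7$.

The matrix $E^*$ is a test matrix. By Lemma \ref{lb}, both $c_2(1,L)$ and $c_2^{\rm lin}(L,1)$ are at most $7/63=1/9$. Conversely, $G$ has an independent set of size 7, and its images under the Weyl group cover all vertices equally often. Serving these sets in turn, as in Section \ref{ach}, gives every session rate $7/63$. This uses a linear relay and needs only $\alpha,\beta\ge1$.\hfill$\square$

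\subsection{Example 2: Proof of Theorem \ref{t2}}
Let $G$ have vertex set $\Phi\times\{0,1,2,3\}$, and join $(x,l)$ to $(y,l')$ when $E_{xy}=\pm1$. The entries $E^*_{xy}$ form a binary coding matrix of rank at most 7, and $G$ has a clique of size 7. Lemmas \ref{la}(a), \ref{la}(b) and \ref{lc} give $c_2(1,L)=c_2(L,1)=d(L,1)=1/7$.

Now apply Lemma \ref{lr} to the Gaussian network with $\alpha=1$. We would like to use $E$ as a test matrix, but its entries include $2$ and $-1$. We bound the information lost through these coefficients. In the rest of this proof, all entropies are conditioned on $Z$ and we omit the $o(1)$ terms. By \eqref{ind}, variables formed from disjoint sets of sessions then have zero mutual information.

For every clique $Q$, every vertex $j$ and every $J\subseteq\Gamma(j)$,
\begin{equation}\label{two}
H(X_Q)\ge|Q|\rho,\qquad H(X_J)\le1-\rho .
\end{equation}
The first inequality holds because $X_Q$ determines $M_Q$, by \eqref{dec}. For the second, $X_j+X_J$ determines $M_j$ and hence also $X_J$. Therefore $\rho+H(X_J)=H(M_j,X_J)\le H(X_j+X_J)\le1$.

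We also use the Ruzsa triangle inequality. If $(P_1,P_2)$ and $P_3$ are formed from disjoint sets of sessions, then
\begin{equation}\label{tri}
H(P_1-P_2)\le H(P_1+P_3)+H(P_2+P_3)-H(P_3).
\end{equation}
Indeed, each of the pairs $(P_1,P_2)$ and $(P_1+P_3,P_2+P_3)$ determines $P_1-P_2$, and together they determine all three variables. Submodularity gives
\[
H(P_1-P_2)+H(P_1,P_2,P_3)\le H(P_1,P_2)+H(P_1+P_3,P_2+P_3),
\]
and $H(P_1,P_2,P_3)=H(P_1,P_2)+H(P_3)$.

Fix $x\in\Phi$ and put $j=(x,0)$. By facts 3 and 4, there is a set $Q$ of six further roots such that $Q\cup\{x\}$ is pairwise non-orthogonal. Define
\[
U^{\pm}=\sum_{y:\,E_{xy}=\pm1}X_{(y,0)},\qquad W_l=\sum_{y\in Q}X_{(y,l)}\quad(l=1,2,3),
\]
\[
F_x=\sum_{y\in\Phi}E_{xy}X_{(y,0)}=2X_j+U^+-U^- .
\]
By \eqref{two}, we have $H(W_l)\ge6\rho$ and $H(X_j+W_1)\ge7\rho$. Also, any sum of distinct members of $\{U^+,U^-,W_1,W_2,W_3\}$ has entropy at most $1-\rho$.

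Applying \eqref{tri} to $(U^-+W_2,\;W_1,\;W_3)$ gives
\[
H(U^-+W_2-W_1)\le2(1-\rho)-6\rho=2-8\rho .
\]
Put $\Theta=U^+-U^-+2W_1$. Applying \eqref{tri} to $(U^++W_1,\;U^--W_1,\;W_2)$ gives
\[
H(\Theta)\le(1-\rho)+(2-8\rho)-6\rho=3-15\rho .
\]
Doubling is injective on $\mathbb Z^N$, so
\[
H(2X_j+\Theta)\ge H(2X_j+2W_1\mid U^+,U^-)=H(X_j+W_1)\ge7\rho .
\]
This is the step that has no binary counterpart. Now $F_x+2W_1=2X_j+\Theta$, and $W_1$ uses no session that enters $(M_j,F_x)$. Hence
\[
I(M_j;F_x)=I(M_j;F_x,W_1)\ge I(M_j;2X_j+\Theta)\ge H(2X_j+\Theta)-H(\Theta)\ge22\rho-3 .
\]
Finally, the vector $F=(F_x)_{x\in\Phi}$ is determined by seven of its entries, by fact 1. Using \eqref{ind} and \eqref{size},
\[
63(22\rho-3)\le\sum_xI(M_{(x,0)};F_x)\le I(M_{\Phi\times\{0\}};F)\le H(F)\le7 .
\]
Thus $\rho\le14/99$.\hfill$\square$

\subsection{Example 3: Proof of Theorem \ref{t3}}
We use the Frankl--Wilson graph \cite{FW}. Let $q$ be a power of $p$. The vertices are the subsets of size $q^2-1$ of a set of size $q^3$, so $L\ge q^{q^2-1}$. Distinct vertices $x,y$ are adjacent when $|x\cap y|\equiv-1\pmod q$. Put
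\[
B_{xy}=\binom{|x\cap y|}{q-1}\bmod p,\qquad A_{xy}=\prod_{l=1}^{q-1}\big(|x\cap y|+1-lq\big).
\]
By Lucas' theorem, $B_{xy}$ is $1$ when $|x\cap y|\equiv-1\pmod q$ and $0$ otherwise. So $B$ is a test matrix. Its entries count common subsets of size $q-1$, so its rank over $\F_p$ is at most $\binom{q^3}{q-1}\le q^{3q}$.

The integer matrix $A$ vanishes on adjacent pairs and is nonzero on the diagonal, so it is a coding matrix. It is the entrywise product of $q-1$ matrices of rank at most $q^3+1$. Its rank is therefore at most $(q^3+1)^{q-1}\le q^{3q}$.

For large $q$ we have $q^{3q}\le L^\varepsilon$. Lemmas \ref{lb} and \ref{la}(c) complete the proof.\hfill$\square$

\section{Towards an Approximate Duality}\label{towards}
The ratios in Theorems \ref{t1}--\ref{t3} compare session rates while the background rates are held fixed. The background dominates the total traffic in our examples, and no large ratio is possible when the whole tuple is scaled.

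\begin{prop}
For any number of users and any gains, with relay messages allowed, $R\in\mathcal C_p(n,m)$ implies $\frac12R^{\mathsf T}\in\mathcal C_p(m,n)$.
\end{prop}
\begin{proof}
Order a set $U$ of users, and call a message backward if it goes from a member of $U$ to an earlier member. The single sided genie bound \cite{Mok,Z} gives two inequalities. The non-backward messages sent by members of $U$ have total rate at most $\max_{k\in U}n_k$, and those addressed to members of $U$ have total rate at most $\max_{k\in U}m_k$.

Both hold for adaptive codes. Reveal all the messages that are not counted. In the first case, the first $\max_Un_k$ uplink levels determine every signal in the network, slot by slot. In the second, the first $\max_Um_k$ downlink levels contain all the observations of $U$. The counted messages are recovered by running the decoders of $U$ from last to first, preceded in the first case by the decoders outside $U$.

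Add the inequalities for an order and for its reverse. Under $R/2$, the members of any set $U$ then send a total of at most $\max_Un_k$ and receive a total of at most $\max_Um_k$. These conditions are preserved by the exchange in \eqref{dual}. They also suffice for the relay to decode and forward every message, with levels allocated from the weakest user upward.
\end{proof}

Our examples order the users oppositely on the two links. We do not know whether \eqref{dual} can fail when $n=m$. We also make no claim that 126 is the least number of users for which it fails.

\section{Conclusions}\label{concl}
The symmetry between uplink and downlink in the multi-way relay network holds for the genie bound and for linear codes, but not in general for the capacity region. In our networks, spare uplink levels let the relay decode and combine messages in a field of its choice. Spare downlink levels cannot replace them, because the messages must then be combined by the addition that the uplink performs. For the same reason, the binary and Gaussian networks can differ by a number of bits proportional to $\log\mathrm{SNR}$, in either direction.

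\appendices
\section{Proof of Lemma \ref{la}(c)}
Modulo any prime that divides no diagonal entry, $A$ is a coding matrix of rank at most $r$. Part (b) therefore gives the bound on $c_p(L,1)$.

For the Gaussian bound, we simulate a deterministic network over a large prime field. Let $s$ be large, put $\Delta=\lfloor2^s\rfloor$, and choose a prime $p$ between $\Delta/(4s)$ and $\Delta/(2s)$. Then $\log_2p=s-O(\log s)$ and $Kp\le\Delta$. Suppose that all noise samples in a slot have magnitude less than $s/4$.

To send digits $a_l\in\{0,\dots,p-1\}$, user $k$ transmits
\[
x_k=2^{-sn_k}\,s\sum_{l\le n_k}a_l\Delta^{l-1},
\]
which lies in $[0,1]$. The relay rounds $y/s$ to the nearest integer and reads its digits in base $\Delta$. There are no carries, so reduction modulo $p$ gives the deterministic uplink.

To broadcast digits $a_l$, the relay transmits $x_0=s\sum_{l\ge1}a_l\Delta^{-l}$, which also lies in $[0,1]$. User $k$ multiplies its observation by $(\Delta/2^s)^{m_k}/s$. The result differs from the integer $\sum_{l\le m_k}a_l\Delta^{m_k-l}$ by less than $1/(2s)+1/4$. Rounding gives the first $m_k$ digits.

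Run the $r$-slot scheme of part (a) repeatedly over this simulation, with $A$ reduced modulo $p$. A repetition can fail only if one of its noise samples has magnitude at least $s/4$. These events are independent, do not depend on the messages, and have probability $\epsilon_s\to0$. Protect each message with an outer code that corrects a fraction $2\epsilon_s$ of errors. By the Gilbert--Varshamov bound, this costs a vanishing fraction of the rate. Dividing by $s$ gives $d(\alpha,\beta)\ge1/r$.\hfill$\square$

\section{Proof of Lemma \ref{lc}}
We first record a standard estimate for the Gaussian model. Suppose that $N$ real variables have average second moment $O(4^{sa})$, with $a\ge0$. The maximum entropy bound and Jensen's inequality show that their differential entropies sum to at most $N(sa+O(1))$ bits, that is, $a+o(1)$ in our units. The same bound holds for the entropies of integer variables.

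In both models, the observations $Z_U$ of any set $U$ of users satisfy
\begin{equation}\label{link}
I(M,V;Z_U)\le\min\Big(\max_{k\in U}m_k,\ \max_kn_k\Big)+o(1).
\end{equation}
In the deterministic model this is a count of levels. In the Gaussian model, apply the chain rule over the slots. For the first bound, apply the estimate to the strongest user in $U$; every other observation is a multiple of this one plus noise of bounded variance. For the second bound, adjoin the observations of the relay. Given their past, the downlink outputs reveal nothing new about the messages, and the estimate applies to the relay's observation.

Now let $Z_{\rm all}$ be the observations of all users, and suppose that $Z_{\rm all}$ and $M_{Q^c}$ are given. For $j\in Q$, the set $S(j)$ is disjoint from $Q$. The decoders of the users $u_i$, $i\in S(j)$, therefore recover all messages sent by $v_j$. The decoder of $v_j$ then recovers $M_j$. Once $M$ is known, all of $V$ is recovered. By Fano's inequality and \eqref{link},
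\[
b+|Q|\rho\le I(V,M_Q;Z_{\rm all}\mid M_{Q^c})+o(1)\le b+\min(\alpha,\beta)+o(1).
\]
This proves the lemma.\hfill$\square$

\section{Proof of Lemma \ref{lr}}
User $u_i$ decodes $V_{ji}$ from $(M_i,Z)$. By Fano's inequality,
\begin{equation}\label{sat}
I(V;Z\mid M)\ge b-o(1).
\end{equation}
By \eqref{link}, $I(M,V;Z)\le b+o(1)$. Subtracting gives $I(M;Z)=o(1)$, and hence \eqref{ind}.

In each case we construct variables $X_i$ that satisfy \eqref{size} and whose sum $T=\sum_iX_i$ satisfies
\begin{equation}\label{full}
H(M_j\mid Z,T,M_{S(j)})=o(1)\quad\text{for all }j.
\end{equation}
We then deduce \eqref{dec}.

\subsection{Case (A): One Extra Uplink Level}
In the deterministic model, let $X_{i,t}$ be the symbol sent by $u_i$ on level $b+1$ in slot $t$. In the Gaussian model, let $X_{i,t}=\lfloor2^sx_{u_i,t}\rfloor$. In both, $X_{i,t}$ is a function of $(M_i,Z^{t-1})$. Inequality \eqref{size} is immediate in the first model, and follows from the estimate of Appendix B in the second.

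Let $y_t$ be the relay's observation in slot $t$. Let $O_t$ consist of $T_t$, $y_t$ and the observations of all users in that slot, and write $O=O^N$. The users' observations in slot $t$ depend only on $y^{t-1}$ and fresh noise. The chain rule therefore gives
\begin{equation}\label{chain}
I(M,V;O)=\sum_tH(T_t\mid O^{t-1})+\sum_tI(M,V;y_t\mid T_t,O^{t-1}).
\end{equation}

The second sum is at most $b+o(1)$. In the deterministic model, $y_t$ consists of $T_t$ and $b$ other symbols. In the Gaussian model,
\[
y_t-2^{sb}T_t=2^{sb}\Big(\sum_i\big(2^sx_{u_i,t}-X_{i,t}\big)+\sum_jx_{v_j,t}\Big)+\xi_{0,t}
\]
has average second moment $O(4^{sb})$, and the $t$th term is at most $h(y_t-2^{sb}T_t)-h(\xi_{0,t})$.

Since $T_t$ is a function of $(M,Z^{t-1})$, the first sum in \eqref{chain} is at most
\[
\sum_tH(T_t\mid T^{t-1},Z^{t-1})=\sum_tI(M;T_t\mid T^{t-1},Z^{t-1})\le I(M;T,Z).
\]
By \eqref{sat}, $I(V;O\mid M)\ge b-o(1)$. Subtracting this from \eqref{chain} gives $I(M;O)\le I(M;T,Z)+o(1)$. As $O$ contains $T$ and $Z$, this says that
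\begin{equation}\label{suff}
I(M;O\mid T,Z)=o(1).
\end{equation}

Given $O$ and $M_{S(j)}$, we can decode all messages sent by $v_j$, and then decode $M_j$. So $H(M_j\mid O,M_{S(j)})=o(1)$. Also $I(M_j;O\mid T,Z,M_{S(j)})=o(1)$, by \eqref{suff}. Adding these two relations proves \eqref{full}.

\subsection{Case (B): One Extra Downlink Level and a Linear Relay}
All users $u_i$ receive the same signal, so we may regard $Z$ as a vector in $\F_p^{bN}$. Let $Z'\in\F_p^N$ be the signal on the remaining downlink level. Let $Y'\in\F_p^{bN}$ be the relay's observation on the first $b$ uplink levels, and $Y''$ its observation on the others. Only the users $u_i$ reach these other levels. Hence $Y''=\sum_iX''_i$, where the part of $X''_i$ sent in slot $t$ is a function of $(M_i,Z^{t-1})$.

By linearity, there are fixed matrices such that
\[
Z=\Lambda_1Y'+\Lambda_2Y'',\qquad Z'=\Lambda_3Y'+\Lambda_4Y''.
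\]
The relay is causal, so $M$ and $\Lambda_1Y'$ determine $Z$ and $Y''$ slot by slot. By \eqref{sat},
\[
\frac{\operatorname{rank}\Lambda_1}{N}\ge H(Z\mid M)\ge b-o(1).
\]
There is therefore a vector $D$ of $o(N)$ linear forms in $Y'$ such that $Y'$ is a linear function of $(\Lambda_1Y',D)$. Substituting $\Lambda_1Y'=Z-\Lambda_2Y''$, we find a fixed matrix $\Lambda$ with $N$ rows such that $Z'-\Lambda Y''$ is a function of $(Z,D)$.

Put $X_i=\Lambda X''_i\in\F_p^N$. Then \eqref{size} holds and $T=\Lambda Y''$. The observation $(Z,Z')$ of $v_j$ is a function of $(Z,T,D)$, and the messages sent by $v_j$ can be decoded from $(Z,M_{S(j)})$. Since $H(D)=o(1)$, Fano's inequality gives \eqref{full}.

\subsection{Removing Interferers}
Let $J\subseteq\Gamma(j)$, and let $\bar J$ be the complement of $J\cup\{j\}$. This set contains $S(j)$. The triple $(Z,\,X_j+X_J,\,M_{\bar J})$ thus determines $T$ and $M_{S(j)}$. By \eqref{full},
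\[
H(M_j\mid Z,\,X_j+X_J,\,M_{\bar J})=o(1).
\]
Given $Z$, the sum $X_j+X_J$ is a function of $M_{J\cup\{j\}}$. By \eqref{ind},
\[
I(M_j;M_{\bar J}\mid Z,\,X_j+X_J)\le I(M_{J\cup\{j\}};M_{\bar J}\mid Z)=o(1).
\]
Adding the last two relations proves \eqref{dec}.\hfill$\square$

\end{document}
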